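# Learning in a Finite Society

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who faces a multi-armed bandit may abandon the best arm for good. Camargo (2014) shows that a continuum of players who observe one another's actions can escape this Rothschild effect. This paper determines how fast the effect disappears in a society of $n$ strategic players, each of whom sees the actions of a few random others in every period. We obtain two results, which apply if priors are heterogeneous or players are patient. First, when actions are observed exactly, the effect has probability at most $\exp(-c(\log n)^2)$ in every equilibrium. This rate cannot be improved, because rational players can spread a false rumor. Second, any fixed amount of noise in the observations lowers the probability to $e^{-cn}$, which is again the exact order. The cost of noise is delay: society settles on the best arm in order $\log n$ periods instead of $\log\log n$.

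JEL Classification: C73, D82, D83.

Key words: Multi-Armed Bandit, Social Learning, Finite Population, Rumors.

## 1 Introduction

Experimentation is costly, so a decision maker who discounts the future eventually stops it, and sometimes stops at the wrong alternative (Rothschild, 1974). Camargo (2014) shows that watching others can remove this failure. In his model a continuum of players face the same bandit, and each sees the action of one random player per period. With sufficiently heterogeneous priors, almost everybody ends up at the best arm.

In a continuum, aggregate behavior is a deterministic function of the state, and nobody ever sees an echo of his own past choices. A finite society can be collectively unlucky, and one person's mistake can reach everyone. Its members can also act so as to influence what they later observe. Camargo argues informally that the Rothschild effect should become unlikely as the population grows. He leaves open how long learning takes and how this depends on the number of observations.[^1] In this paper we ask how reliably, and how quickly, a finite society learns.

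[^1]: See Section 8 of the March 2009 version of his paper. All our references to its numbering are to that version.

We study $n$ forward-looking players who face the same bandit and keep their outcomes private. In every period each of them observes the actions of $N\ge1$ randomly drawn others, either exactly or with noise. We impose one condition on the willingness to experiment. It holds under Camargo's heterogeneity condition, and it holds under a common prior if the players are patient. Our upper bounds apply to all Nash equilibria.

The first main result concerns exact observation. Let
$$\Lambda_n=\frac{N(\log n)^2}{\log (N+1)}.$$
For large $n$, the probability that society fails to settle on the best arm is at most $e^{-\Lambda_n/25}$, and there are games in which it is at least $e^{-40\Lambda_n}$. The worst case is therefore smaller than any power of $1/n$, but far larger than the exponentially small error that $n$ independent experiments would suggest. The lower bound comes from a false rumor that every player rationally believes.

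The second main result is that noise restores the exponential rate. If each observation is garbled with a fixed probability, however small or large, then the probability of failure is at most $e^{-cn}$ in every equilibrium. The table gives the orders of magnitude. Each entry is supported by an upper and a lower bound.

| Observations | Periods until everyone has settled on the best arm | $-\log$ of the probability that this never happens |
|---|---|---|
| Exact | $\log\log n$ | $(\log n)^2$ in the worst case |
| Noisy | $\log n$ | $n$ |

Much of the work on experimentation with private outcomes asks whether players agree in the long run; see Aoyagi (1998) and Rosenberg et al. (2009). Bala and Goyal (1998) obtain complete learning in infinite networks of boundedly rational agents who see their neighbors' outcomes. Cunha and Monte (2023) obtain it from diversity of preferences. Board and Meyer-ter-Vehn (2024) find density thresholds for learning in large networks where neighbors' successes are observed.

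Apart from Camargo's, the closest paper is Mossel et al. (2015). Their strategic agents receive one signal each and do not experiment. They prove that learning occurs with probability tending to one on large egalitarian networks, by a compactness argument that gives no rate. We also use compactness, but only to start recursions that deliver rates. One of these recursions compares Bayesian play with a majority vote, as Kanoria and Tamuz (2011) do on directed trees. Harel et al. (2021), Huang et al. (2024), Brandl (2025) and Rospuskova (2026) study rates in time when signals arrive regardless of actions, so that permanent mistakes do not occur. Le et al. (2017) show that observation noise can reduce errors in the sequential herding model. In our game it changes the order of the error exponent.

Section 2 explains the rates in an example, and Section 3 presents the model. Section 4 studies individual behavior and Section 5 the early periods of play. Sections 6 and 7 treat exact observations, and Section 8 noisy ones. Section 9 discusses the results and Section 10 concludes. Appendices A to C contain the longer proofs.

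## 2 Example

This section is informal. There are two arms, $S$ and $R$, and two states, $G$ and $B$. The safe arm $S$ pays $1/2$. The risky arm $R$ pays $1$ unless it breaks down, in which case it pays $0$. A breakdown has probability $9/10$ in state $B$ and a very small probability $p$ in state $G$. Let $N=1$.

Suppose that everyone starts with $R$ and moves to $S$ after a breakdown, or after seeing someone else choose $S$. In state $B$ this works well. In state $G$, a single breakdown starts a rumor that reaches the whole population in order $\log n$ periods.

Should a player believe the rumor when it reaches him in period $t$? He has seen only $R$ until then, which is surprising in state $B$. But there is an explanation: two players have been lucky and have sampled only each other, and he has been lucky and has sampled only them. This has probability at least $n^{-Ct}$ for a constant $C$. In state $G$, his history requires a breakdown somewhere, which has probability at most $ntp$.

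Hence, if $p=\exp(-C'(\log n)^2)$ with $C'$ large, everyone believes the rumor, including the player who started it. Once it has reached everyone, no further evidence arrives. Society thus loses the good arm with probability at least of order $p$. We show that nothing much worse can happen in any game.

Now add noise. One sighting of $S$ is then weak evidence, and earlier sightings of $R$ outweigh it. To mislead many players, a constant share of the population must err at the same time. We show that this remains exponentially unlikely, even though everyone's information soon depends on everyone else's.

## 3 The Model

There are $n\geq 2$ players and periods $t\ge1$. The action set $A$ has $K\geq 2$ elements, and the sets $\Theta$ of states and $Y$ of outcomes are finite. In state $\theta$, action $a$ yields outcome $y$ with probability $g(y|a,\theta)$, independently across players and periods. The payoff is $u(a,y)\in[0,1]$, with mean $r(a,\theta)$. The arms may be correlated. The discount factor is $\delta\in[0,1)$, and lifetime payoffs are normalized by $1-\delta$. Player $i$ has prior $\pi_1^i$.

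In each period the players choose actions simultaneously and see their own outcomes. Each player then makes $N$ independent uniform draws from the other $n-1$ players. He observes the current actions of those drawn, but not their identities. Independently, each observation is replaced with probability $\varepsilon\in[0,1)$ by a uniform draw from $A$. Observations are *exact* if $\varepsilon=0$ and *noisy* otherwise.

A player's period-$t$ *history* lists his actions, outcomes and observations before $t$. His period-$t$ *record* adds his period-$t$ action $a_t^i$. We write $\pi_t^i$ for his belief, $\mathrm P_\theta$ for the law of play in state $\theta$, and $\mathrm P^i=\sum_\theta\pi_1^i(\theta)\mathrm P_\theta$.

**Definition:** *An equilibrium is a profile of behavior strategies in which each player's continuation strategy is optimal at each of his histories that has positive probability.*

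For $\delta>0$ this is Nash equilibrium, and one exists as a limit of equilibria of truncated games (Fudenberg and Levine, 1983). For $\delta=0$ it is myopic Bayesian play, which can be constructed period by period.

Let $v(a,\pi)=\sum_\theta\pi(\theta)r(a,\theta)$, and let $V(\pi)$ be the value of the bandit to an isolated player with belief $\pi$. The function $V$ is a supremum of linear functions with coefficients in $[0,1]$, so it is convex and 1-Lipschitz in the $\ell_1$ norm. Also, $V\ge v(a,\cdot)$ for all $a$. We assume the following for some $\kappa\in(0,1)$.

**Assumption A1.** *In each state, different actions have different expected rewards. Any two distinct values of $r$ differ by at least $\kappa$.*

Let $a(\theta)$ be the best action in state $\theta$. Any other choice is a *mistake*.

**Assumption A2.** *$\pi_1^i(\theta)\ge\kappa$ for all $i$ and $\theta$.*

**Assumption A3.** *If $r(a,\cdot)$ is constant on $D\subseteq\Theta$ and $a\ne a(\theta)$ for some $\theta\in D$, then at least $\kappa n$ players have*
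$$V(\pi_1^i(\cdot|D))\ge v(a,\pi_1^i(\cdot|D))+\kappa .$$

Assumption A3 says that a positive fraction of the players, if told that the state lies in $D$ and then left alone, would not simply settle on $a$. Given A1 and A2, it holds in the next two cases after reducing $\kappa$.

*Heterogeneous priors.* Let $\underline d_\theta$ be the least number such that $a(\theta)$ is myopically optimal whenever $\pi(\theta)\ge\underline d_\theta$. The finite version of Camargo's condition (H) is that, for some $\xi>0$ and each $\theta$, at least $\xi n$ players have $\pi_1^i(\theta)\ge\underline d_\theta+\xi$. Conditioning on $D\ni\theta$ preserves this inequality. A belief that satisfies it is a mixture with weight $\xi$ on $\theta$ and weight $1-\xi$ on a belief at which $a(\theta)$ is myopically optimal. So $a(\theta)$ beats $a$ by at least $\xi\kappa$.

*Patient players.* Fix the bandit and allow any priors satisfying A2, including a common prior. An isolated player can try each arm many times and then commit. So $V(\pi)$ converges uniformly to $\sum_\theta\pi(\theta)r(a(\theta),\theta)$ as $\delta\to1$. At the beliefs in A3, this limit exceeds $v(a,\pi)$ by at least $\kappa^2$.

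Unless stated otherwise, constants and the meaning of "large $n$" depend only on $(A,\Theta,Y,u,\delta,N,\varepsilon,\kappa)$. They do not depend on $g$, the priors or the equilibrium.

The *settling time* $\tau$ is the first period from which nobody ever makes a mistake, with $\tau=\infty$ if there is none. The Rothschild effect is the event $\tau=\infty$. Define
$$e_t=\max_{i,\theta}\mathrm P_\theta(\text{player } i \text{ makes a mistake in some period } s\ge t).$$
Then $e_t$ is nonincreasing and $\mathrm P_\theta(\tau>t)\le ne_t$.

## 4 The Individual Learning Problem

We use only two consequences of optimality. Both come from deviations in which a player stops paying attention to society, so the reactions of the others are irrelevant. Part (a) of the first result is a version of Camargo's Lemma 1. Let $\eta=(1-\delta)\kappa/2$ and $C_0=2/(\kappa\eta)$.

**Lemma 1.** *The following hold in every equilibrium.*

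*(a) A player who gives probability more than $1-\eta$ to $a$ being the best action chooses $a$.*

*(b) Let $\phi$ be a function of player $i$'s period-$t$ history with $\mathrm P_\theta(\phi\ne a(\theta))\le\beta$ for all $\theta$. Then, in every state, he makes a mistake in some period $s\ge t$ with probability at most $C_0\beta$.*

**Proof:** (a) Measure losses relative to a player who knows the state. Choosing $a$ forever loses less than $\eta$. Any other current action loses at least $(1-\delta)\kappa(1-\eta)\ge\eta$.

(b) Under $\mathrm P^i$, his period-$s$ posterior probability that $\phi\neq a(\theta)$, for $s\ge t$, is a martingale with mean at most $\beta$. By the maximal inequality it ever reaches $\eta$ with probability at most $\beta/\eta$. If it does not, he chooses $\phi$ forever by (a). So he makes a mistake from period $t$ on with $\mathrm P^i$-probability at most $\beta+\beta/\eta$. Finally, $\mathrm P_\theta\le \mathrm P^i/\kappa$. $\square$

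Let $w(a,\pi)$ be the variance of $r(a,\theta)$ under $\pi$. The next lemma says that in most periods a player nearly knows the reward of the arm he uses and has little to gain from trying another. The first half of its proof adapts an argument of Rosenberg et al. (2009).

**Lemma 2.** *In every equilibrium and for every player $i$,*
$$\sum_{t\ge1}\mathrm E^i\left[V(\pi_t^i)-v(a_t^i,\pi_t^i)+w(a_t^i,\pi_t^i)^2\right]\le\frac{\delta}{(1-\delta)^2}+K .$$

**Proof:** Drop the index $i$. By convexity, $V_t=\mathrm E[V(\pi_t)]\in[0,1]$ is nondecreasing. Let $\Delta_t=V_t-\mathrm E[v(a_t,\pi_t)]\ge0$. The player can act as an isolated player from period $t$ on, so
$$V_t\le(1-\delta)\sum_{k\ge0}\delta^k(V_{t+k}-\Delta_{t+k}).$$
Hence $\Delta_t\le\sum_k\delta^k(V_{t+k}-V_t)$, and $\sum_t\Delta_t\le\sum_kk\delta^k=\delta/(1-\delta)^2$.

Next, condition on the period-$t$ record, with $a_t=a$, and let $u_t$ be the resulting payoff. Given $\theta$, its mean is $r(a,\theta)$, and it is known in period $t+1$. Therefore
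$$w(a,\pi_t)=\mathrm E_t\big[(r(a,\theta)-v(a,\pi_t))u_t\big]=\mathrm E_t\big[(v(a,\pi_{t+1})-v(a,\pi_t))u_t\big].$$
By Cauchy–Schwarz, $w(a,\pi_t)^2\le \mathrm E_t[(v(a,\pi_{t+1})-v(a,\pi_t))^2]$. Each of the $K$ martingales $v(a,\pi_t)$ has expected squared increments that sum to at most one. $\square$

## 5 Social Conformity

In early periods, two players are unlikely to share any source of information. We need a form of this fact that remains useful after conditioning on very rare events.

For $A'\subseteq A$, let $X_t(A')$ be the fraction of players whose period-$t$ action lies in $A'$, and let $m_t(A',\theta)=\mathrm E_\theta[X_t(A')]$. In state $\theta$, we write $X_t=X_t(A\setminus\{a(\theta)\})$ for the fraction who make a mistake. Let $d_t=(N+1)^{2t}$.

**Lemma 3.** *Fix any strategy profile. If the event $W$ is determined by the period-$t$ records of $k$ given players and $s\le t$, then*
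$$\mathrm E_\theta[1_WX_s(A')]\le \mathrm P_\theta(W)\left(m_s(A',\theta)+kd_t/n\right).\tag{1}$$
*Consequently, with $m=m_t(A',\theta)$ and for every $k\geq 0$,*
$$\mathrm E_\theta\left[X_t(A')^{k+1}\right]\le m\,(m+kd_t/n)^k.\tag{2}$$

**Proof:** Fix $\theta$. Let $\omega_j$ collect the random variables that generate player $j$'s choices, outcomes, draws and noise. The $\omega_j$ are independent. Let $\Gamma(j,1)=\{j\}$, and let $\Gamma(j,t+1)$ be the union of $\Gamma(j,t)$ and the sets $\Gamma(l,t)$ of the players $l$ whom $j$ draws in period $t$. Then $|\Gamma(j,t)|\le(N+1)^{t}$. By induction on $t$, changing $\omega_l$ for players $l\notin\Gamma(j,t)$ changes neither $\Gamma(j,t)$ nor $j$'s period-$t$ record.

Let $\Gamma$ be the union of the sets $\Gamma(i,t)$ of the $k$ given players, and fix a possible value $U$ of $\Gamma$. The event $W_U=W\cap\{\Gamma=U\}$ depends only on $(\omega_l)_{l\in U}$. The event $\{\Gamma(j,s)\cap U=\emptyset,\ a_s^j\notin A'\}$ depends only on $(\omega_l)_{l\notin U}$. Its complement is thus independent of $W_U$, which gives
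$$\mathrm P_\theta(W_U,\ a_s^j\in A')\le \mathrm P_\theta(W_U)\Big[\mathrm P_\theta(a_s^j\in A')+\sum_{l\in U}\mathrm P_\theta(l\in\Gamma(j,s))\Big].$$
The draws are symmetric across players. So $\sum_j\mathrm P_\theta(l\in\Gamma(j,s))$ is the same for every $l$, and is therefore at most $(N+1)^s$. Averaging over $j$ and summing over $U$ gives (1).

For (2), write $X_t(A')^k$ as the average, over $k$-tuples of players, of the indicator that all of them choose in $A'$. Apply (1) and use induction on $k$. $\square$

The next result says that a large society comes close to conforming on the best action in a number of periods that does not depend on its size.

**Lemma 4.** *For every $\beta>0$ there is $T$ such that $e_T\le\beta$ in every equilibrium of every game with $n\ge T$ players.*

The proof is in Appendix A, and it is the only place where we use A3. Its logic is that of the continuum model: behavior becomes unanimous in each state, and a positive fraction of the players would not accept unanimity on an inferior action.

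## 6 Complete Social Learning

**Theorem 1.** *Suppose that observations are exact. For large $n$, in every equilibrium and every state,*
$$\mathrm P_\theta(\tau>5\log\log n)\le 1/n\qquad\text{and}\qquad \mathrm P_\theta(\tau=\infty)\le e^{-\Lambda_n/25}.$$

**Proof:** Let $\bar t=\lfloor\log n/(4\log(N+1))\rfloor$, so that $d_t/n\le n^{-1/2}$ for $t\le\bar t$. Suppose that $t+3\le\bar t$. Let player $i$ guess the most frequent action among his $3N$ observations in periods $t$, $t+1$ and $t+2$. The guess is wrong only if at least half of them, and hence at least $N+1$, are mistakes.

Fix $N+1$ of the observations, in the order in which they are made. Let $W_k$ be the event that the first $k$ of these are mistakes. Then $\mathrm P_\theta(W_1)\le e_t$. Suppose that observation $k+1$ is made in period $s$. The identity of the player drawn is independent of $W_k$ and the period-$s$ actions. Since $W_k$ is determined by $i$'s period-$(t+3)$ record, (1) gives
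$$\mathrm P_\theta(W_{k+1})\le\frac n{n-1}\mathrm E_\theta[1_{W_k}X_s]\le2\,\mathrm P_\theta(W_k)\,(e_t+n^{-1/2}).$$
There are at most $8^N$ ways to choose the $N+1$ observations. With $C_1=32^NC_0$, Lemma 1(b) yields
$$e_{t+3}\le C_1\,e_t\max\{e_t,n^{-1/2}\}^N.\tag{3}$$

By Lemma 4, choose a constant $T$ with $C_1e_T\le1/2$. As long as $e_t>n^{-1/2}$, (3) gives $C_1e_{t+3}\le(C_1e_t)^2$. Hence
$$e_{T+3k}\le\max\{2^{-2^k},n^{-1/2}\}\qquad\text{if }T+3k\le\bar t.\tag{4}$$
In particular, $e_{t_0}\le n^{-1/2}$ at $t_0=T+3\lceil\log_2\log_2n\rceil$. From then on, (3) gives
$$\mathrm P_\theta(\tau>t_0+3k)\le n\,(C_1n^{-N/2})^k\qquad\text{if }t_0+3k\le\bar t.$$
Taking $k=5$ proves the first claim, because $3/\log2<5$. Taking $k=\lfloor(\bar t-t_0)/3\rfloor$ gives the bound $\exp(-(1+o(1))\Lambda_n/24)$, which proves the second. $\square$

The proof stops at period $\bar t$, when the players' sources of information start to overlap. One might expect the infinitely many later periods to improve the bound. The next section shows that in general they do not.

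## 7 False Rumors

Consider the bandit of Section 2, and identify a belief with the probability of $G$. When $p=0$, breakdowns are conclusive, as in Keller and Rady (2015), and a myopic player is indifferent at the belief $4/9$.

**Theorem 2.** *Suppose that observations are exact, and fix $N$. For large $n$, in each of the following cases, all players settle on $S$ in state $G$ with probability at least $e^{-40\Lambda_n}$.*

*(a) In every equilibrium, when $\delta=1/2$, $\lfloor n/2\rfloor$ players have prior $2/5$, the rest have prior $1/2$, and $p$ is a suitable number $p_n\in(0,1/n)$.*

*(b) In some equilibrium, when $\delta=0$, two players have prior $4/9$, the rest have prior $1/2$, and $p=0$.*

Both families of games satisfy A1–A3 with $\kappa=1/25$, and the first also satisfies Camargo's condition (H). Part (a) shows that the rate in Theorem 1 cannot be improved by selecting among equilibria. Part (b) shows that it cannot be improved by holding the bandit fixed as $n$ grows.

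In (b) there are no false breakdowns. Instead, each indifferent player chooses $S$ in period 2 with a very small probability. One such choice is not enough, since its author would know that the rumor may be his own echo. But if both make it and observe each other, each concludes that someone has suffered a breakdown. They then spread the rumor sincerely. The proof is in Appendix B.

## 8 Noisy Observations

**Theorem 3.** *Suppose that $\varepsilon\in(0,1)$. There are constants $c,C>0$ such that, for large $n$, in every equilibrium and every state,*
$$\mathrm P_\theta(\tau>C\log n)\le1/n\qquad\text{and}\qquad \mathrm P_\theta(\tau=\infty)\le e^{-cn}.$$

The constants are uniform in $g$ and the priors, so the theorem applies to the games of Theorem 2 once noise is added.

To prove it we must control play for order $n$ periods, long after Lemma 3 has lost its force. We compare each player with a copy of himself who watches a society that makes no mistakes. While mistakes are rare, noise makes the two experiences similar. The comparison loses a factor that grows exponentially in time, but the player's probability of error falls at a faster exponential rate.

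**Proof:** Let $Q_\theta$ be the law of a noisy observation of the action $a(\theta)$, and let $\lambda=(1-\varepsilon)^2/8$. By Hoeffding's inequality, the most frequent action in $k$ independent draws from $Q_\theta$ differs from $a(\theta)$ with probability at most $Ke^{-4\lambda k}$.

Given everything that precedes it, an observation takes each value with probability at least $\varepsilon/K$. So these conditional probabilities are always within a factor $K/\varepsilon$ of those under $Q_\theta$. Choose a constant $x\in(0,1)$ so small that they are within a factor $e^{\lambda}$ in any period with $X_t\le x$. By Lemma 4, choose $T$ with $e_T\le x/4$. Let $\zeta$ be the first period $t\ge T$ with $X_t>x$.

*Step 1: Early periods.* For $t\ge T$, (2) with $k=\lfloor xn/(4d_t)\rfloor$ gives $\mathrm E_\theta[X_t^{k+1}]\le(x/2)^{k+1}$. By Markov's inequality,
$$\mathrm P_\theta(\zeta=t)\le2^{-xn/(4d_t)}.\tag{5}$$

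*Step 2: A product comparison.* Write $t=T+\ell$. Let $\widetilde{\mathrm P}_\theta$ be the law of play when the players keep their strategies, but all observations made in period $\zeta$ or later are independent draws from $Q_\theta$. It agrees with $\mathrm P_\theta$ up to and including the actions of period $\zeta$. So $\zeta$ has the same law under both, and the two probabilities of any event about period-$t$ records differ by at most $\mathrm P_\theta(\zeta<t)$.

Let $\nu^i_\theta$ be the law of player $i$'s record in state $\theta$ when he keeps his strategy and all his observations, from period 1 on, are independent draws from $Q_\theta$. Let $M=(K/\varepsilon)^{NT}$. For every set $J$ of players and all events $H_i$ about $i$'s period-$t$ record,
$$\prod_{i\in J}\frac{\nu_\theta^i(H_i)}{Me^{\lambda N\ell}}\le\widetilde{\mathrm P}_\theta\Big(\bigcap_{i\in J}H_i\Big)\le\prod_{i\in J}Me^{\lambda N\ell}\,\nu_\theta^i(H_i).\tag{6}$$

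To see this, fix one record for each $i\in J$. Reveal their entries in chronological order, conditioning each time on all earlier play in the society. Actions and outcomes have the same conditional probabilities as under the $\nu_\theta^i$. Each observation has a conditional probability within a factor $K/\varepsilon$ of its $Q_\theta$-probability before period $T$, and within a factor $e^\lambda$ from period $T$ on. Multiplying these bounds and summing over records gives (6).

*Step 3: Later periods.* Suppose that
$$\mathrm P_\theta(\zeta<t)\le e^{-3\lambda N\ell}\quad\text{for all }\theta.\tag{7}$$
Let player $i$ guess the most frequent action among his $N\ell$ observations in periods $T,\dots,t-1$. By (6) with $J=\{i\}$ and (7), he is wrong with probability at most $(MK+1)e^{-3\lambda N\ell}$ in every state. With $C_2=C_0(MK+1)$, Lemma 1(b) gives
$$e_t\le C_2e^{-3\lambda N\ell}.\tag{8}$$

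Now let $H_i$ be the event that $i$ makes a mistake in period $t$. By (7) and (8), $\widetilde{\mathrm P}_\theta(H_i)\le(C_2+1)e^{-3\lambda N\ell}$. The left inequality in (6) then gives $\nu_\theta^i(H_i)\le M(C_2+1)e^{-2\lambda N\ell}$. With $C_3=M^2(C_2+1)$, the right inequality gives
$$\widetilde{\mathrm P}_\theta\Big(\bigcap_{i\in J}H_i\Big)\le\big(C_3e^{-\lambda N\ell}\big)^{|J|}.$$

Choose a constant $\ell_0$ with $(C_3e^{-\lambda N\ell_0})^x\le1/4$. If $\ell\ge\ell_0$, a union bound over the sets $J$ with more than $xn$ members gives $\mathrm P_\theta(\zeta=t)\le2^n4^{-n}$. If $\ell<\ell_0$, use (5). In both cases
$$\mathrm P_\theta(\zeta=t)\le e^{-c_1n},\qquad\text{where } c_1=\frac{x\log2}{4d_{T+\ell_0}}.\tag{9}$$

*Step 4: Induction.* Let $L=\lfloor c_1n/(6\lambda N)\rfloor$. For large $n$,
$$Le^{-c_1n}\le e^{-c_1n/2}\le e^{-3\lambda NL}.$$
Condition (7) holds for $\ell=0$. If it holds for all smaller values of some $\ell\le L$, then summing (9) shows that it holds for $\ell$. So (8) holds for all $\ell\le L$. Since $\mathrm P_\theta(\tau>t)\le ne_t$, the first claim follows by taking $\ell$ to be a large multiple of $\log n$, and the second by taking $\ell=L$. $\square$

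It remains to show that the exponential rate and the two settling times are of the right order. For this, the Rothschild effect must be possible at all.

(R) There are states $\theta,\theta'$ and $\gamma\in(0,1)$ such that $a=a(\theta')$ is not best in $\theta$, $g(\cdot|a,\theta)=g(\cdot|a,\theta')$, and $g(y|a',\theta)\ge\gamma g(y|a',\theta')$ for all $a'$ and $y$.

Condition (R) holds in Camargo's model of independent arms whenever outcomes have full support. Indeed, some two states differ in the type of only one arm and have different best actions, and one of these two actions has the same type in both.

**Theorem 4.** *Assume (R). There are constants $c,C>0$, which may also depend on $\gamma$, such that the following hold in state $\theta$, for large $n$ and in every equilibrium.*

*(a) All players settle on the inferior action $a$ with probability at least $e^{-Cn}$.*

*(b) With probability at least $1-n^{-1/2}$, we have $\tau>c\log\log n$ if observations are exact, and $\tau>c\log n$ if they are noisy.*

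The proof is in Appendix C.

## 9 Discussion

Camargo points out that a larger sample gives more information but may discourage experimentation. For fixed $N$ and large $n$, Theorems 1 and 2 determine its net effect on worst-case reliability. The exponent is proportional to $N/\log(N+1)$, up to absolute constants. The numerator reflects the evidence gathered in each period, and the denominator the speed at which a rumor travels. Free riding can affect the initial delay in Lemma 4, but not this order.

One noisy observation per period can be as reliable as full disclosure, up to the constant in the exponent. Take two states and two actions satisfying (R), and let the players observe anything about one another's past actions and outcomes. In state $\theta'$, the process $Z_t=(\pi^i_t(\theta)/\pi^i_t(\theta'))^{1/2}$ is a nonnegative supermartingale. Each choice of $a(\theta)$ lowers its conditional mean by at least a fixed fraction, because the outcome of that action is informative. By Lemma 1(a), this choice is made only when $Z_t\ge\sqrt\eta$. So each player makes a bounded expected number of mistakes in $\theta'$, and the change of measure in Appendix C again gives the lower bound $e^{-Cn}$.

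The analysis has two limitations. First, Lemma 4 is proved by compactness, so we have no explicit bound on how large $n$ must be. Second, Theorem 2 is a worst-case statement: in part (a) the breakdown probability depends on $n$, and part (b) uses two indifferent players. We do not know the rate under exact observation for a fixed bandit with full-support outcomes. Under (R), Theorems 1 and 4 place its exponent between the orders $(\log n)^2$ and $n$.

## 10 Conclusion

A finite society of strategic experimenters overcomes the Rothschild effect with high probability in every equilibrium. With exact observation it does so in order $\log\log n$ periods. But exact observation can make a single action so persuasive that a false rumor captures everyone, and this limits the guarantee to $\exp(-c(\log n)^2)$. Noise prevents any single action from being that persuasive. It lengthens learning to order $\log n$ periods and makes a permanent mistake exponentially unlikely in the size of the population.

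## Appendix A: Proof of Lemma 4

Suppose that the lemma fails for some $\beta$. Then for each $k$ there is a game with $n_k\ge k$ players and an equilibrium with $e_k>\beta$. Superscripts $k$ refer to this game. Let $L_t^k$ be the population average of the period-$t$ term in Lemma 2.

Pass to a subsequence along which $r^k\to r$, $V^k\to V$ uniformly, and $m_t^k\to m_t$ and $L_t^k\to L_t$ for every $t$. By A1, for large $k$ the values of $r^k$ satisfy the same equalities and strict inequalities as those of $r$. In particular, $a(\cdot)$ does not depend on $k$. By Lemma 2 and Fatou's lemma, $\sum_tL_t<\infty$.

Choose periods $t_1<t_2<\cdots$ along which $m_{t_j}(\cdot,\theta)$ converges for every $\theta$, with limit $\mu_\theta$. Call the level sets of the map $\theta\mapsto\mu_\theta$ *cells*.

*Step 1: Every player can identify the cell.* For a distribution $\mu$ on $A$, let $\mathcal Q\mu(a)=(1-\varepsilon)\mu(a)+\varepsilon/K$. The map $\mathcal Q$ is one-to-one. Let $F_J$ be the empirical distribution of a player's first observations in periods $t_1,\dots,t_J$.

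Given play up to and including the period-$t$ actions, his first observation equals $a$ with a probability within $1/(n_k-1)$ of $\mathcal QX_t(\cdot)$ evaluated at $a$. By (2), $X_t(\{a\})$ has variance at most $d_t/n_k$. Martingale differences are orthogonal, so
$$\mathrm E_\theta\Big|F_J(a)-\frac1J\sum_{j\le J}\big(\mathcal Qm^k_{t_j}(\cdot,\theta)\big)(a)\Big|\le\frac1{\sqrt J}+\frac1{n_k-1}+\sqrt{\frac{d_{t_J}}{n_k}}.$$
Let the player guess the cell whose point $\mathcal Q\mu_\theta$ is nearest to $F_J$. The largest probability of error $\beta_{J,k}$, over players and states, satisfies $\lim_J\limsup_k\beta_{J,k}=0$.

It now suffices to show that $a(\cdot)$ is constant on cells. In that case Lemma 1(b) gives $e_{t_J+1}\le C_0\beta_{J,k}<\beta$ for some fixed $J$ and all large $k$, which contradicts $e_k>\beta$.

*Step 2: A limit player.* In game $k$, draw a player $i$ uniformly, draw the state $\theta$ from his prior, and run the equilibrium. With $t=t_{J+1}$, set $(\pi,\hat\pi,\alpha)=(\pi_1^i,\pi_t^i,a_t^i)$. Let first $k$ and then $J$ tend to infinity along subsequences, so that the law of $(\theta,\pi,\hat\pi,\alpha)$ converges weakly. The limit has four properties.

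(i) The law of $\theta$ is $\pi$ given $\pi$, and is $\hat\pi$ given $(\pi,\hat\pi,\alpha)$. These statements can be written as identities between expectations of continuous functions, so they pass to the limit.

(ii) Almost surely, $V(\hat\pi)=v(\alpha,\hat\pi)$ and $r(\alpha,\cdot)$ is constant on the support of $\hat\pi$. This follows from $L_t\to0$.

(iii) Almost surely, $\hat\pi$ is supported in one cell. Indeed, before taking limits, $\mathrm E[1-\max_{\mathcal C}\hat\pi(\mathcal C)]\le\beta_{J,k}$, where $\mathcal C$ ranges over cells.

(iv) The event $\{\theta=\theta_0,\alpha=a\}$ has positive probability if and only if $\mu_{\theta_0}(a)>0$. By A2, its probability lies between $\kappa\mu_{\theta_0}(a)$ and $\mu_{\theta_0}(a)$.

*Step 3: Each cell uses one action.* Fix a cell $\mathcal C$, and let $A_{\mathcal C}$ be the support of its distribution $\mu_\theta$. Let $(a,\theta_0)$ minimize $r$ over $A_{\mathcal C}\times\mathcal C$. By (iv), the event $\{\theta=\theta_0,\alpha=a\}$ has positive probability. On it, by (i)–(iii), $\hat\pi$ is almost surely supported on states of $\mathcal C$ in which $a$ has reward $r(a,\theta_0)$.

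In each of these states, any other action in $A_{\mathcal C}$ has a weakly higher reward by minimality, and hence a strictly higher one by A1. That would contradict $V(\hat\pi)=v(a,\hat\pi)$. So $A_{\mathcal C}=\{a\}$.

*Step 4: This action is best.* Suppose that $a\ne a(\theta^*)$ for some $\theta^*\in\mathcal C$. Let $D=\{\theta\in\mathcal C:r(a,\theta)=r(a,\theta^*)\}$. By (i)–(iv), the events $\{\theta\in D\}$ and $\{\hat\pi(D)=1\}$ coincide almost surely, and on them $V(\hat\pi)=r(a,\theta^*)$.

By (i), the mean of $\hat\pi$ given $\pi$ and this event is $\pi(\cdot|D)$. Convexity gives $V(\pi(\cdot|D))\le r(a,\theta^*)$ almost surely. But A3 passes to the limit, since $\pi\mapsto\pi(\cdot|D)$ is continuous on priors satisfying A2. It gives $V(\pi(\cdot|D))\ge r(a,\theta^*)+\kappa$ with probability at least $\kappa$. This contradiction shows that $a(\cdot)$ is constant on $\mathcal C$. $\square$

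## Appendix B: Proof of Theorem 2

Logarithmic bounds on the time a rumor takes to spread are standard (Karp et al., 2000). We prove the version we need.

**Lemma 5.** *Let $n\ge7$, and let $\mathcal M$ be a set of at least $n-3$ players, one of whom is marked. In each period, a member of $\mathcal M$ becomes marked if he draws a member who was marked at the start of that period. After $k$ periods, all of $\mathcal M$ is marked with probability at least $1-n^2(1+N/3)^{-k}$.*

**Proof:** Suppose that $I$ members are marked and $U\ge1$ are not, and let $I'$ and $U'$ be these numbers one period later. Each unmarked member becomes marked independently with probability $x=1-(1-I/(n-1))^N$. If $x=1$, then $U'=0$. Otherwise,
$$\mathrm E[U'/I']=U(1-x)\,\mathrm E[1/(I+Z)],$$
where $Z$ is binomial with parameters $U-1$ and $x$. Let $\chi=(U-1)x/I$. Since $I(1-z^{1/I})\ge1-z$ on $[0,1]$,
$$\mathrm E\Big[\frac I{I+Z}\Big]=\int_0^1\mathrm E[z^{Z/I}]\,dz\le\int_0^1e^{-\chi(1-z)}dz\le\frac1{1+\chi/2}.$$
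Also $x/(1-x)\ge NI/(n-1)$, so
$$\frac{1+\chi/2}{1-x}=1+\frac x{1-x}\cdot\frac{2I+U-1}{2I}\ge1+\frac{N(n-3)}{2(n-1)}\ge1+\frac N3.$$
Thus the mean of $U/I$ falls by a factor of at least $1+N/3$ in each period. The ratio starts below $n$, and it is at least $1/n$ whenever it is positive. $\square$

Set
$$T=2+\Big\lceil\frac{\log(2n^2)}{\log(1+N/3)}\Big\rceil,\qquad b=\tfrac13(10n^N)^{-3T},\qquad q=b/n^2.$$
A marking process that runs in periods $3,\dots,T$ finishes with probability at least $1/2$. Since $\log(1+N/3)\ge\frac13\log(N+1)$, we have $\log(1/q)\le(18+o(1))\Lambda_n$. It therefore suffices to show that all players settle on $S$ in state $G$ with probability at least $q^2/(2n^2)$.

Call a player *alarmed* if he has had a breakdown or has observed $S$ in some period after the first. The *rumor rule* is to choose $S$ if alarmed and $R$ otherwise. Let $\mathcal A$ be the event that everyone is alarmed at the start of period $T+1$.

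**Proof of (a):** Take $p_n=q$.

*Step 1: An explanation in state $B$.* Let $h$ be a period-$t$ history of player $i$, with $t\le T+1$, that can arise under the rumor rule and at which he is alarmed. Attach to each player and period the outcome that $R$ would yield. Choose three other players $j,j',l$, and consider the following independent events in state $B$.

1. Players $j$ and $j'$ draw only each other through period $T$, and each has his first breakdown in period $T$. This has probability at least $(10n^N)^{-2T}$.
2. Player $l$ has a breakdown in period 1. The marking process on the players other than $i,j,j'$, started from $l$ in period 3, finishes by the end of period $T$. This has probability at least $0.45$.
3. Player $i$ has the outcomes in $h$. He draws $j$ where $h$ shows an observation of $R$, and $l$ where it shows $S$. This has probability at least $(10n^N)^{-T}$.

These events produce $h$ if the rule is followed before period $t$. They also produce $\mathcal A$ if it is followed through period $T$. In the two cases, respectively,
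$$\mathrm P_B(h)\ge b\qquad\text{and}\qquad \mathrm P_B(h\cap\mathcal A)\ge b.\tag{B.1}$$

*Step 2: Every equilibrium follows the rule through period $T+1$.* Measure losses relative to a player who knows the state. Consider period 1, and first set $p=0$. A player who chooses $S$ learns nothing about the state, since first-period actions do not depend on it. At either prior, he then loses at least $0.2$ in each of the first two periods, for a normalized total of at least $0.15$.

He could instead choose $R$, and afterwards choose $R$ forever following a success and $S$ forever following a breakdown. This loses at most $0.24(0.5+0.05)=0.132$. The comparison remains strict for small $p$, so everyone chooses $R$ in period 1.

Now let $2\le t\le T+1$, and suppose that the rule is followed before $t$. There is one unalarmed history. Its probability is at least $1-nTq$ in $G$ and at most $1/10$ in $B$, so it gives $B$ a posterior probability below $1/7$. At this history $S$ loses more than $0.2$, while choosing $R$ forever loses less than $0.06$. So the player chooses $R$.

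An alarmed history $h$ requires a breakdown somewhere, so $\mathrm P_G(h)\le nTq$. By (B.1), the posterior odds of $G$ are at most $nTq/b=T/n$. For large $n$ the player chooses $S$, by Lemma 1(a).

*Step 3: The rumor is never corrected.* Let $t>T+1$, and suppose that on $\mathcal A$ everyone chooses $S$ in periods $T+1,\dots,t-1$. On $\mathcal A$, a player's period-$t$ history consists of an alarmed period-$(T+1)$ history $h$, followed only by choices and observations of $S$. Its probability is at least $\mathrm P_B(h\cap\mathcal A)\ge b$ in $B$, and at most $\mathrm P_G(h)\le nTq$ in $G$. So he chooses $S$ again. By induction, everyone settles on $S$ on $\mathcal A$.

Finally, $\mathcal A$ occurs if player 1 has a breakdown in period 1 and the marking process on all players, started from him in period 3, finishes. So $\mathrm P_G(\mathcal A)\ge q/2$. $\square$

**Proof of (b):** Let players 1 and 2 have the prior $4/9$. They are indifferent in period 1 and choose $S$. They learn nothing about the state, so they are indifferent in period 2 as well. In that period each independently *lingers* on $S$ with probability $q$, and otherwise chooses $R$. All other choices are myopically optimal, with ties broken in favor of $R$. This defines an equilibrium recursively. The other players follow the rumor rule in periods 1 and 2.

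Call a history *regular* unless the player lingered and saw no $S$ in period 2. Add to $\mathcal A$ the requirement that all histories be regular. We show by induction that the rule is followed at regular histories in periods $3,\dots,T+1$.

A player with an unalarmed regular history did not linger, and has had at least one success. His first-period observations have the same law in both states. Given these, his history has probability at least $(1-q)^2$ in $G$, since nobody is alarmed in $G$ unless someone lingers. It has probability at most $1/10$ in $B$. So he chooses $R$.

For an alarmed regular history $h$ of player $i$, repeat Step 1 with three changes. Choose $j,j',l\notin\{1,2\}$. Where $h$ shows an observation of $S$ in period 1, let $i$ draw a member of $\{1,2\}\setminus\{i\}$. Require that nobody linger, except that $i$ does so if $h$ says so. All histories are then regular, and there are two cases.

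- If $i$ did not linger, the construction has probability at least $b$, while $\mathrm P_G(h)\le2q$.
- If $i$ lingered, the construction has probability at least $qb$. He saw $S$ in period 2, which in state $G$ requires that both players lingered. So $\mathrm P_G(h)\le q^2$.

In both cases the odds of $G$ are at most $2q/b=2/n^2$, and he chooses $S$. This completes the induction. Step 3 applies with the same bounds, so everyone settles on $S$ on $\mathcal A$.

Finally, $\mathcal A$ occurs if players 1 and 2 both linger, each draws the other in period 2, and the marking process on all players, started from player 1 in period 3, finishes. So $\mathrm P_G(\mathcal A)\ge q^2/(2n^2)$. $\square$

## Appendix C: Proof of Theorem 4

(a) The proofs of Theorems 1 and 3 give a period $t^*$ with $\mathrm P_{\theta'}(\tau>t^*)\le1/n$. By (4) and (8), the sum $\sum_{t\le t^*}e_t$ is bounded by a constant. Markov's inequality then gives a constant $C'$ such that, with $\mathrm P_{\theta'}$-probability at least $1/2$, actions other than $a$ are chosen at most $C'n$ times in the whole game. Call this event $\mathcal F$.

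Consider a complete description of play in the first $t$ periods with at most $C'n$ such choices. The factors in its probability that come from strategies, draws, noise and outcomes of $a$ are the same in both states. By (R), it is therefore at least $\gamma^{C'n}$ times as likely in $\theta$ as in $\theta'$. Summing and letting $t\to\infty$ gives $\mathrm P_\theta(\mathcal F)\ge\gamma^{C'n}/2$. On $\mathcal F$ everyone settles on $a$.

(b) Choose a constant $T$ with $e_T\le1/2$. Let $t\ge T$ and $m=m_t(\{a\},\theta)$. In state $\theta'$, each player chooses $a$ in period $t$ with probability at least $1/2$.

Suppose that observations are exact. By (R), each outcome in state $\theta$ can be generated by tossing a coin that shows heads with probability $\gamma$, and using the outcome law of $\theta'$ after heads. If all coins of the players in $\Gamma(i,t)$ before period $t$ show heads, then $i$'s record is generated as in state $\theta'$. Hence $m\ge\frac12\gamma^{t(N+1)^t}$.

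Suppose that observations are noisy. Each observation takes each value with conditional probability between $\varepsilon/K$ and one. So every period-$t$ record is at least $(\gamma(\varepsilon/K)^N)^t$ times as likely in $\theta$ as in $\theta'$. Hence $m\ge\frac12(\gamma(\varepsilon/K)^N)^t$.

Take $t=\lceil c\log\log n\rceil$ in the first case and $t=\lceil c\log n\rceil$ in the second. For small $c$ and large $n$, we have $m\ge n^{-1/4}$ and $d_t\le n^{1/4}$. By Cauchy–Schwarz and (2),
$$\mathrm P_\theta(\tau>t)\ge \mathrm P_\theta(X_t(\{a\})>0)\ge\frac{m}{m+d_t/n}\ge1-n^{-1/2}.\qquad\square$$
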